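# Combinatorial Extrapolation Beyond the Squared Loss: The Price of Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Under combinatorial distribution shift, a bilinear predictor $\langle f(x),g(y)\rangle$ is trained on three blocks of feature pairs and tested on a fourth. Simchowitz, Gupta and Zhang bound its squared test error at the cost of spectral tail terms and powers of the embedding dimension $r$. We ask when such costs are unavoidable. We measure error in $L^p$ and supplement their covariance assumption with its $p$-th moment analogue.

We show that training error controls test error with a constant independent of $r$ *if and only if* $p\in\{2,\infty\}$. For $1\le p<2$ the best factor has order $r^{1/p-1/2}$. For $2<p<\infty$ it is at least a positive power of $r$. For $p<2$ we also find the exact rates under gradual spectral decay. For example, if the eigenvalues decay as $i^{-(1+\gamma)}$, a finite class is learned from $n$ noiseless labels at rate $1/n$ in distribution, but the minimax absolute error on the missing block has order $n^{-(1+4\gamma)/(2+4\gamma)}$. All our lower bounds come from three-way orthogonal splittings of $L^p$.

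## 1 Introduction

Predictors are often used on pairs $(x,y)$ whose components have each been seen in training, though never together. Simchowitz, Gupta and Zhang [SGZ23] call this *combinatorial distribution shift*. They model the label as an inner product of two embeddings. They prove that extrapolation is possible when the embedding covariances on new features are dominated by those on old ones, even if the spectrum has no sharp cutoff.

**Losses, rank & matrix completion.** The guarantees of [SGZ23] concern the squared loss, for which risks are Frobenius norms. Their main bound loses polynomial factors in the rank and involves the $\ell_1$-tail of the spectrum. It comes with no matching lower bound.

Other losses record information that the Frobenius norm discards. Small absolute error, for instance, says that large mistakes are rare. Completion, however, mixes rows and columns, and it can turn a few wrong training entries into errors throughout the missing block. We determine how much of this spreading is forced on every method.

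**Our contributions.** We add to the model of [SGZ23] the domination of $p$-th moments, without which no $L^p$ transfer bound can hold (Remark 2.1).

- We show that the factor between training and test error grows polynomially with the rank for every $p\notin\{2,\infty\}$, and find its order for $p<2$ (Theorem 3).
- For $p<2$, we find the best test error implied by training error $\epsilon$ in both decay regimes of [SGZ23]. Under polynomial decay it is $\epsilon^{(\gamma+1/2)/(\gamma+1/p)}$ (Theorem 4).
- For $p<2$, we find the minimax rate from noiseless samples (Theorem 5). The matching upper bound is governed by the $\ell_1$-tail.

The lower bounds hold even when all covariate distributions are known, and the hard instances satisfy all the assumptions of [SGZ23]. The cases $p=2,\infty$ are elementary and are included for contrast. For $2<p<\infty$ we do not determine the exponent.

### 1.1 Three-way splittings of $L^p$

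Our examples rest on a phenomenon that can be stated without reference to learning.

**Definition 1.1 (Splitting).** Let $(\Omega,\mu)$ be a probability space. A *$p$-splitting* consists of:

- mutually orthogonal finite-dimensional spaces $Z_0,Z_+,Z_-\subset L^2(\mu)$ of bounded functions, with orthogonal projections $P_0,P_+,P_-$;
- symmetric kernels $k_a\in Z_a\otimes Z_a$, with $k:=k_0+k_++k_-\neq0$;
- numbers $\lambda_\pm\ge1$ such that $\|P_0v\|_p\le\lambda_\pm\|v\|_p$ for all $v\in Z_0\oplus Z_\pm$.

Its *dimension* is $N=\dim(Z_0\oplus Z_+\oplus Z_-)$, and its *gain* is
$$\Gamma=\frac{\|k_0\|_{L^p(\mu\otimes\mu)}}{\lambda_+\lambda_-\,\|k\|_{L^p(\mu\otimes\mu)}}.$$

Suppose the two restrictions of $P_0$ extended to all of $L^p$ with the same norms. Applying one in each variable would send $k$ to $k_0$, so $\Gamma\le1$. This is what happens for $p=2$ and $p=\infty$. For every other $p$, the gain can be polynomially large.

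**Theorem 1 (Splittings with Large Gain).**

(a) There is a universal $c>0$ such that, for $1\le p\le2$ and every $N$ divisible by $3$, some $p$-splitting of dimension $N$ has gain at least $cN^{1/p-1/2}$.

(b) For $2<p<\infty$ there are $d\ge2$ and $\Gamma_p>1$ such that, for every $m\ge1$, some $p$-splitting of dimension $d^m$ has gain $\Gamma_p^m$.

### 1.2 Overview of techniques and notation

A splitting yields two models that agree on the off-diagonal blocks, and whose distance on the test block is $\Gamma$ times their distance on the top-left block. Part (a) of Theorem 1 uses Kashin's Euclidean subspaces of $\ell_1^N$. Part (b) starts from an example on the circle with gain slightly above one, and amplifies it by a lexicographic tensor power.

For the upper bounds, we replace the $L^p$ norm on rows by a larger Hilbertian norm, because moment domination passes from linear functionals to such norms.

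**Notation.** We write $\theta=|1/p-1/2|$ and let $q$ be the conjugate exponent of $p$. The symbols $\lesssim,\asymp$ hide universal constants. The symbols $\lesssim_\star,\asymp_\star$ also hide dependence on $p$ and on the constants $\kappa,C,\gamma$ below. All embeddings are bounded and measurable, and take values in separable real Hilbert spaces.

## 2 Problem Formulation

Fix distributions $\mathcal D_{\mathcal X,1},\mathcal D_{\mathcal X,2}$ on $\mathcal X$ and $\mathcal D_{\mathcal Y,1},\mathcal D_{\mathcal Y,2}$ on $\mathcal Y$. Put $\mathcal D_{i\otimes j}=\mathcal D_{\mathcal X,i}\otimes\mathcal D_{\mathcal Y,j}$. For a function $\Delta(x,y)$, let
$$\|\Delta\|_{i\otimes j}=\|\Delta\|_{L^p(\mathcal D_{i\otimes j})},\qquad \|\Delta\|_{\rm trn}=\max\{\|\Delta\|_{1\otimes1},\|\Delta\|_{1\otimes2},\|\Delta\|_{2\otimes1}\}.$$
We take $\mathcal D_{\rm train}$ to be the uniform mixture of these three blocks, and $\mathcal D_{\rm test}=\mathcal D_{2\otimes2}$. The more general coverage condition of [SGZ23, Assumption 2.2] changes our upper bounds only by constants.

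**Assumptions on the shift.** A predictor has the form $h(x,y)=\langle f(x),g(y)\rangle$.

**Assumption 2.1 (Change of Moments).** There is $\kappa\ge1$ such that, for $s\in\{2,p\}$ and every vector $v$,
$$\|\langle f,v\rangle\|_{L^s(\mathcal D_{\mathcal X,2})}\le\kappa\|\langle f,v\rangle\|_{L^s(\mathcal D_{\mathcal X,1})},\qquad \|\langle g,v\rangle\|_{L^s(\mathcal D_{\mathcal Y,2})}\le\kappa\|\langle g,v\rangle\|_{L^s(\mathcal D_{\mathcal Y,1})}.$$

The case $s=2$ is Assumption 2.3 of [SGZ23], with $\kappa_{\rm cov}=\kappa^2$.

**Remark 2.1.** The case $s=p$ is forced. Suppose the two column distributions live on disjoint sets, and add a small multiple of $v$ to $g$ on the second set. The ratio of test error to training error is then exactly the ratio of the two $L^p$ norms of $\langle f,v\rangle$.

**Assumptions on the spectrum.** We keep the two regimes of [SGZ23].

**Assumption 2.2 (Balance and Decay).** We have $\|f\|,\|g\|\le1$ and $\mathbb E_{\mathcal D_{\mathcal X,1}}ff^\top=\mathbb E_{\mathcal D_{\mathcal Y,1}}gg^\top=:\Sigma$. The $i$-th eigenvalue of $\Sigma$ is at most $\bar\sigma_i$. For constants $C,\gamma>0$, either $\bar\sigma_i=Ci^{-(1+\gamma)}$ (polynomial decay) or $\bar\sigma_i=Ce^{-\gamma i}$ (exponential decay).

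We call $h$ *admissible* if its embeddings satisfy both assumptions, and we write $\mathsf{tail}_j(r)=\sum_{i>r}\bar\sigma_i^j$.

**Remark 2.2.** Our upper bounds require the estimate to be admissible, whereas [SGZ23] constrain only the truth. A learner who knows the four marginals can discard inadmissible candidates. Our lower bounds apply to arbitrary estimates.

## 3 Main Results

### 3.1 A meta-theorem for $L^p$ extrapolation

**Theorem 2 (Risk Bounds).** Let $1\le p\le2$, let $h,h'$ be admissible, and put $\Delta=h-h'$ and $\eta=\mathcal D_{\rm train}(\Delta\ne0)$. For every $r\ge1$,
$$\|\Delta\|_{2\otimes2}\lesssim_\star r^{\theta}\|\Delta\|_{\rm trn}+\mathsf{tail}_2(r)^{1/2},\tag{3.1}$$
$$\|\Delta\|_{2\otimes2}^p\lesssim_\star r^{1-p/2}\eta+\mathsf{tail}_1(r)^{2-p}\eta^{p/2}.\tag{3.2}$$

Theorems 4 and 5 show that both bounds are tight once $r$ is optimized.

### 3.2 The price of rank

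Let $K_p(r)$ be the least $K$ such that
$$\|h-h'\|_{2\otimes2}\le K\|h-h'\|_{\rm trn}$$
for all marginals and all pairs of predictors whose $\mathbb R^r$-embeddings satisfy Assumption 2.1 with $\kappa=1$.

**Theorem 3.** The sequence $K_p(r)$ is bounded if and only if $p\in\{2,\infty\}$. More precisely:

(a) for $1\le p\le2$, $K_p(r)\asymp r^{1/p-1/2}$;

(b) for $2<p<\infty$, there is $c_p>0$ with $r^{c_p}\lesssim_\star K_p(r)\lesssim r^{1/2-1/p}$;

(c) $K_2(r),K_\infty(r)\le3$.

Under spectral decay, this factor becomes a loss in the rate. Let $\omega_p(\epsilon)$ be the supremum of $\|h-h'\|_{2\otimes2}$ over all marginals and all admissible $h,h'$ with $\|h-h'\|_{\rm trn}\le\epsilon$.

**Theorem 4.** For $1\le p\le2$ and all sufficiently small $\epsilon$,
$$\omega_p(\epsilon)\asymp_\star\begin{cases}\epsilon^{\frac{\gamma+1/2}{\gamma+1/p}}&\text{(polynomial decay)},\\[2pt] \epsilon\,(\log(1/\epsilon))^{1/p-1/2}&\text{(exponential decay)}.\end{cases}$$
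For $2<p<\infty$ and polynomial decay, $\omega_p(\epsilon)\gtrsim_\star\epsilon^{1-c_p/(1+\gamma)}$.

Consider a procedure that receives a function within $\epsilon$ of the truth on the training blocks. It cannot guarantee test error below $\omega_p(\epsilon)/2$, since $h$ is a valid input whether the truth is $h$ or $h'$. Conversely, any admissible predictor within $\epsilon$ of the input has test error at most $\omega_p(2\epsilon)$.

### 3.3 Empirical risk minimization and the minimax rate

Now the learner knows the marginals and a class $\mathcal C$ of at most $e^{\mathcal M}$ admissible predictors, one of which is the truth $h^\star$. It observes $n$ independent pairs from $\mathcal D_{\rm train}$, with exact labels $h^\star(x,y)$. Define
$$\mathfrak R_p(n)=\sup_{\text{marginals},\,\mathcal C}\ \inf_{\hat h}\ \max_{h^\star\in\mathcal C}\ \mathbb E\|\hat h-h^\star\|_{2\otimes2}^p,$$
where $\hat h$ ranges over all estimators, possibly randomized and not necessarily bilinear.

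**Theorem 5.** Fix $1\le p\le2$ and $\mathcal M\ge\log2$. For large $n$, with constants that may also depend on $\mathcal M$,
$$\mathfrak R_p(n)\asymp_\star\begin{cases}n^{-1+\frac{2-p}{2+4\gamma}}&\text{(polynomial decay)},\\[2pt] n^{-1}(\log n)^{1-p/2}&\text{(exponential decay)}.\end{cases}$$
Empirical risk minimization over $\mathcal C$ attains this rate. Its expected $p$-th power risk under $\mathcal D_{\rm train}$ is at most $2^p(\mathcal M+1)/n$.

Thus the fast rate $1/n$ fails to survive the shift for every $p<2$. Jensen's inequality and the case $p=2$ give only $n^{-p/2}$. The true exponent tends to this value as $\gamma\downarrow0$, the trace-class boundary at which the theory of [SGZ23] ends.

### 3.4 An illustrative example

Split $\mathbb R^N$ at random into three orthogonal subspaces of equal dimension, with projections $P_0,P_+,P_-$. For a small universal $c_0>0$, set
$$M^\pm=\frac12\begin{bmatrix}\pm(P_0+2P_\pm)&c_0P_0\\ c_0P_0&\pm c_0^2P_0\end{bmatrix},\qquad M^+-M^-=\begin{bmatrix}I_N&0\\0&c_0^2P_0\end{bmatrix}.$$
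Each matrix has the same rank as its top-left block. The observed blocks of $M^+$ and $M^-$ differ in only $N$ entries, with total absolute error $N$. The missing blocks have total absolute error of order $N^{3/2}$.

Moment domination nevertheless holds, because the $L^1$ and $L^2$ norms are equivalent on the range of each top-left block. Spiky vectors appear only in the *sum* of the two ranges, which Assumption 2.1 does not control.

## 4 Proof of the Meta-Theorem and the Lower-Bound Reduction

Throughout, $h=\langle f,g\rangle$, $h'=\langle f',g'\rangle$, $\Delta=h-h'$, and $\nu=\frac12(\mathcal D_{\mathcal Y,1}+\mathcal D_{\mathcal Y,2})$.

### 4.1 Error decomposition

Let $\mathcal W$ be the space of functions $w_{u,u'}=\langle u,g\rangle-\langle u',g'\rangle$ on $\mathcal Y$. It contains every row $\Delta(x,\cdot)$.

**Proposition 4.1.** Let $p<\infty$, and let both predictors satisfy Assumption 2.1. Let $|\cdot|$ be a Hilbertian seminorm on $\mathcal W$ such that $\|w\|_{L^p(\nu)}\le|w|$ and $|w_{u,u'}|$ is continuous in $(u,u')$. Then
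$$\|\Delta\|_{2\otimes2}\le\kappa\|\Delta\|_{2\otimes1}+2\kappa^2\big(\mathbb E_{\mathcal D_{\mathcal X,1}}|\Delta(x,\cdot)|^p\big)^{1/p}.$$

*Proof.* Abbreviate the $L^p(\mathcal D_{\mathcal Y,j})$ norm by $\|\cdot\|_{(j)}$. Fix $x$ and $u'$, and let $w=w_{f(x),u'}$. The function $\Delta(x,\cdot)-w=\langle u'-f'(x),g'\rangle$ is linear in $g'$, so Assumption 2.1 gives
$$\|\Delta(x,\cdot)\|_{(2)}\le\|w\|_{(2)}+\kappa\|w\|_{(1)}+\kappa\|\Delta(x,\cdot)\|_{(1)}\le2\kappa|w|+\kappa\|\Delta(x,\cdot)\|_{(1)}.$$
Put $Q(u)=\inf_{u'}|w_{u,u'}|$. Minimizing over $u'$ and taking the $L^p(\mathcal D_{\mathcal X,2})$ norm yields
$$\|\Delta\|_{2\otimes2}\le\kappa\|\Delta\|_{2\otimes1}+2\kappa\|Q(f)\|_{L^p(\mathcal D_{\mathcal X,2})}.\tag{4.1}$$

As a quotient of a Hilbertian seminorm, $Q$ is Hilbertian, and it is continuous. Hence $Q(u)^2=\sum_i\langle u,v_i\rangle^2$ for some vectors $v_i$. For independent standard Gaussians $\xi_i$,
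$$\Big(\sum_{i\le J}\langle u,v_i\rangle^2\Big)^{p/2}=\frac{\mathbb E\,|\langle u,\sum_{i\le J}\xi_iv_i\rangle|^p}{\mathbb E|\xi_1|^p}.$$
Apply Assumption 2.1 for each value of $\xi$, and let $J\to\infty$. This gives
$$\|Q(f)\|_{L^p(\mathcal D_{\mathcal X,2})}\le\kappa\|Q(f)\|_{L^p(\mathcal D_{\mathcal X,1})}.\tag{4.2}$$
Finally, $Q(f(x))\le|\Delta(x,\cdot)|$, by the choice $u'=f'(x)$. ∎

### 4.2 Changing the density, and concluding the proof of Theorem 2

Let $1\le p\le2$, so that $p\theta=1-p/2$. Call $\rho$ a *weight* if $\rho\ge1$ and $\int\rho\,d\nu\le2$. Define $|w|_\rho^2=\int w^2\rho^{-2\theta}d\nu$. Hölder's inequality gives
$$\|w\|_{L^p(\nu)}\le2^\theta|w|_\rho\le\sqrt2\,|w|_\rho.$$
Also $|w|_\rho\le\|w\|_{L^2(\nu)}$. So Proposition 4.1 applies to $\sqrt2\,|\cdot|_\rho$. We use two choices of weight, both constructed in Appendix D.

**Lemma 4.2.** Let $G\subset L^2(\nu)$ have dimension at most $d$. There is a weight $\rho$ such that, for all $w\in L^2(\nu)$,
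$$|w|_\rho\le d^\theta\|w\|_{L^p(\nu)}+2\operatorname{dist}_{L^2(\nu)}(w,G).$$

**Lemma 4.3.** Let $\Delta$ be a kernel on a product $\mu\otimes\nu$ of probability measures, with $|\Delta|\le2$ and nuclear norm $S<\infty$. Suppose it is nonzero on a set of measure at most $\eta$. There is a weight $\rho$ such that
$$\mathbb E_{x\sim\mu}|\Delta(x,\cdot)|_\rho^p\le4S^{2-p}\eta^{p/2}.$$

*Proof of Theorem 2.* Regard all kernels as operators for $\mathcal D_{\mathcal X,1}\otimes\nu$. Split $h=h_{\le r}+h_{>r}$ along the top $r$ eigenvectors of $\Sigma$. Since $\mathbb E_\nu gg^\top\preceq\kappa^2\Sigma$, we have
$$\|h_{>r}\|_{L^2}\le\kappa\,\mathsf{tail}_2(r)^{1/2},\qquad \|h_{>r}\|_{\rm nuc}\le\big(\mathbb E\|f_{>r}\|^2\,\mathbb E\|g_{>r}\|^2\big)^{1/2}\le\kappa\,\mathsf{tail}_1(r).$$
The same holds for $h'$.

For (3.1), let $G$ be spanned by the top $r$ coordinates of $g$ and of $g'$. The rows of $h_{\le r}-h'_{\le r}$ lie in $G$. By Lemma 4.2 and $p\le2$,
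$$\big(\mathbb E|\Delta(x,\cdot)|_\rho^p\big)^{1/p}\le(2r)^\theta\|\Delta\|_{\rm trn}+4\kappa\,\mathsf{tail}_2(r)^{1/2}.$$
Proposition 4.1 now gives (3.1).

For (3.2), note that $|\Delta|\le2$ and that $\Delta$ is nonzero with probability at most $3\eta$ on each training block. Its top $2r$ singular values sum to at most $\sqrt{2r}\,\|\Delta\|_{L^2}\lesssim\sqrt{r\eta}$. The remaining ones sum to at most $\|h_{>r}-h'_{>r}\|_{\rm nuc}$. Therefore
$$S\lesssim_\star\sqrt{r\eta}+\mathsf{tail}_1(r).$$
Combine Lemma 4.3 and Proposition 4.1 with $\|\Delta\|_{2\otimes1}^p\le12\eta$. ∎

### 4.3 From splittings to hard instances

Given a splitting, choose an orthonormal basis $(\zeta_i)_{i\in I_a}$ of each $Z_a$ that diagonalizes $k_a$. Then $k=\sum_i\sigma_i\,\zeta_i\otimes\zeta_i$ with real $\sigma_i$. Put
$$\sigma=\max_i|\sigma_i|,\qquad L=\sup_x\sum_i\zeta_i(x)^2.$$
Take $\mathcal X=\mathcal Y=\Omega\times\{1,2\}$, and let the $j$-th marginal be $\mu$ on the $j$-th copy of $\Omega$.

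**Proposition 4.4.** There are two predictors $h^\pm$ with balanced $\mathbb R^N$-embeddings such that:

(a) both satisfy Assumption 2.1 with $\kappa=1$;

(b) $h^+-h^-$ equals $k$ on block $(1,1)$, vanishes on blocks $(1,2)$ and $(2,1)$, and equals $k_0/(\lambda_+\lambda_-)$ on block $(2,2)$;

(c) both are admissible if $\sigma\le\bar\sigma_N$ and $\sigma L\le1$.

In particular, $\|h^+-h^-\|_{2\otimes2}=\Gamma\,\|h^+-h^-\|_{\rm trn}$.

*Proof.* Let $\tau_\pm=\lambda_\pm/(\lambda_++\lambda_-)$. Let $t_i^\pm$ equal $\tau_\pm$ on $I_0$, equal $1$ on $I_\pm$, and equal $0$ on $I_\mp$. Define
$$f_i^\pm(x,1)=\sqrt{t_i^\pm|\sigma_i|}\,\zeta_i(x),\qquad f_i^\pm(x,2)=\pm\frac{\mathbb 1\{i\in I_0\}}{\lambda_\pm}f_i^\pm(x,1),\qquad g_i^\pm=\pm\operatorname{sgn}(\sigma_i)f_i^\pm.$$

A linear functional of $f^\pm$ or $g^\pm$ is some $v\in Z_0\oplus Z_\pm$ on the first copy, and $\pm\lambda_\pm^{-1}P_0v$ on the second. This proves (a) for $s=p$ by Definition 1.1, and for $s=2$ because $\lambda_\pm\ge1$.

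The blocks of $h^\pm$ are
$$h^\pm_{11}=\pm(\tau_\pm k_0+k_\pm),\qquad h^\pm_{12}=h^\pm_{21}=\frac{k_0}{\lambda_++\lambda_-},\qquad h^\pm_{22}=\pm\frac{k_0}{\lambda_\pm(\lambda_++\lambda_-)}.$$
Subtracting gives (b).

Both covariances on the first copy equal $\operatorname{diag}(t_i^\pm|\sigma_i|)\preceq\sigma I_N$. Also $\|f^\pm\|^2=\|g^\pm\|^2\le\sigma L$. This proves balance and (c). ∎

**Remark 4.1.** In case (c), these instances with exact labels satisfy Assumptions 2.1–2.7 of [SGZ23], with $\kappa_{\rm trn}=3$ and $\kappa_{\rm tst}=\kappa_{\rm cov}=\kappa_{\rm apx}=B=1$. For the function classes, take the truncations of $f^\pm$ and $g^\pm$. The value $\kappa_{\rm apx}=1$ follows by applying (a) with $s=2$ to the rows and columns of $h^\pm_{>r}$.

## 5 Conclusion

Polynomial dependence on the rank is intrinsic to bilinear combinatorial extrapolation for every $L^p$ loss other than the squared and uniform ones. For $p<2$ we have determined it, along with its cost under gradual spectral decay. Two questions remain open. One is the exponent for $2<p<\infty$, where our $c_p$ is far below $1/2-1/p$. The other is the optimal dependence on $\mathcal M$ in Theorem 5.

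## A Organization of the Appendix

Appendix B discusses earlier work. Appendix C constructs the splittings of Theorem 1. Appendix D proves Lemmas 4.2 and 4.3. Appendix E derives Theorems 3–5.

## B Detailed Related Work

**Missing blocks and distribution shift.** The closest work is [SGZ23], whose model and balanced factorizations we use. Perturbation bounds for a missing block appear in [SSXY20] for entrywise error and in [N+23] for Frobenius error. The reduction to weighted Frobenius error is applied to imitation learning in [J+26]. Approximately low-rank matrices with a missing block are studied in [CCZ16, CS24], and entrywise inference in [YW24]. We know of no earlier lower bound on the transfer of $L^p$ error under moment domination. In the example of Section 3.4, a sparse matrix is the difference of two rank-deficient ones. This is the ambiguity that the incoherence conditions of [CSPW11] exclude.

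**Geometry of $L^p$.** It is classical that operators on subspaces of $L^p$ need not extend with the same norm. Theorem 1 requires more, since two restrictions of one projection must be small while their common extension is large.

We borrow several tools. The Gaussian averaging in Proposition 4.1 is the Marcinkiewicz–Zygmund argument [MZ39]. Changing the density to reach a Hilbert space follows [Mau74, Lew78]. Lemma 4.2 adds a floor to Lewis weights and uses the contraction argument of [CP15]. Lexicographic orderings of frequencies are standard in harmonic analysis [Rud62, Ch. 8].

## C Construction of the Splittings

### C.1 Proof of Theorem 1(a)

We use the following form of Kashin's theorem ([Kas77]; see [Pis89, Ch. 6]). There is a universal $c_0\in(0,1]$ such that a uniformly random subspace of $\mathbb R^N$ of dimension $2N/3$ has, with probability greater than $1/2$, the property
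$$\|w\|_{\ell_1}\ge c_0\sqrt N\,\|w\|_{\ell_2}\quad\text{for all }w\text{ in the subspace}.\tag{C.1}$$
By a union bound, there is an orthogonal decomposition $\mathbb R^N=Z_0\oplus Z_+\oplus Z_-$ into spaces of equal dimension such that both $Z_0\oplus Z_\pm$ satisfy (C.1).

Fix $0<\beta\le1/N$ and $t>0$. Let $\Omega=\{0,1,\dots,N\}$. Give mass $\beta$ to each point of $[N]$ and the remaining mass to $0$. Extend vectors and matrices by zero, and let $k_a(i,j)=tP_a[i,j]$.

Let $w\in Z_0\oplus Z_\pm$. In the norms of the uniform distribution on $[N]$,
$$\|P_0w\|_p\le\|P_0w\|_2\le\|w\|_2\le c_0^{-1}\|w\|_1\le c_0^{-1}\|w\|_p.$$
Passing to $\mu$ multiplies both ends by the same factor, so we may take $\lambda_\pm=1/c_0$.

Since $k=tI_N$,
$$\sigma=\beta t,\qquad L=1/\beta,\qquad\|k\|_p^p=N\beta^2t^p.\tag{C.2}$$
The columns of $P_0$ lie in $Z_0$ and have length at most one. Hence
$$\sum_{i,j}|P_0[i,j]|\ge c_0\sqrt N\sum_j\|P_0e_j\|_{\ell_2}^2=\frac{c_0N^{3/2}}3.$$
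Jensen's inequality gives $\|k_0\|_p\ge(N\beta)^{2/p}\,c_0t/(3\sqrt N)$. For every $\beta$ and $t$, the gain is therefore at least $(c_0^3/3)N^{1/p-1/2}$. ∎

### C.2 A splitting on the circle

Fix $2<p<\infty$. Let $\mu$ be uniform on $\mathbb R/2\pi\mathbb Z$, and let $\chi_j(x)=\cos jx$. For $1<s<\infty$ and odd $j\ge3$, put
$$m_s(j)=\min_{t\in\mathbb R}\frac{\|\chi_1+t\chi_j\|_s}{\|\chi_1\|_s}\in(0,1].$$

**Lemma C.1.** For all sufficiently large odd $j$, $m_q(j)<m_p(j)$.

*Proof.* Define
$$a_s(j)=\int|\chi_1|^{s-2}\chi_j^2\,d\mu,\qquad b_s(j)=\int|\chi_1|^{s-2}\chi_1\chi_j\,d\mu.$$
Since $s>1$, the function $|\chi_1|^{s-2}$ is integrable. By the Riemann–Lebesgue lemma, $a_s(j)$ has a finite positive limit.

For $u\neq0$ and $s\ge2$, convexity of $z\mapsto z^{s/2}$ gives
$$|u+v|^s\ge|u|^s+\tfrac s2|u|^{s-2}(2uv+v^2).$$
For $s\le2$, concavity gives the reverse inequality. Take $u=\chi_1$ and $v=t\chi_j$, integrate, and minimize over $t$. We obtain
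$$m_p(j)^p\ge1-\frac{p\,b_p(j)^2}{2a_p(j)\|\chi_1\|_p^p},\qquad m_q(j)^q\le1-\frac{q\,b_q(j)^2}{2a_q(j)\|\chi_1\|_q^q}.$$
Thus $1-m_p(j)\lesssim_\star b_p(j)^2$ and $1-m_q(j)\gtrsim_\star b_q(j)^2$.

The derivative of $|\cos x|^s\sin((j+1)x)$ integrates to zero. By the product formulas, this says
$$b_s(j+2)=\frac{s-j-1}{s+j+1}\,b_s(j).$$
The factor has modulus $1-2s/j+O(j^{-2})$, so $|b_p(j)|\lesssim_\star j^{-p}$ along odd $j$. For $s=q\in(1,2)$, no factor vanishes and $b_q(1)>0$, so $|b_q(j)|\asymp_\star j^{-q}$. Since $q<p$, the lemma follows. ∎

**Lemma C.2.** There is a $p$-splitting of the trigonometric polynomials of some degree $J$ with gain greater than one.

*Proof.* Fix $j$ as in Lemma C.1, and put $\Lambda=2\|\chi_1\|_p\|\chi_1\|_q$. For $J\ge j$, let $Z_0$ be spanned by the sine and cosine of frequency $1$, and $Z_+$ by those of frequency $j$. Let $Z_-$ be spanned by all other frequencies in $\{0,\dots,J\}$. These spaces are translation invariant. When bounding $\|P_0v\|_p$, we may therefore assume $P_0v=\alpha\chi_1$ with $\alpha\ge0$.

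If $v\in Z_0\oplus Z_+$, the even part of $v$ has the form $\alpha\chi_1+t\chi_j$, and its norm is at most $\|v\|_p$. So we may take $\lambda_+=1/m_p(j)$.

If $v\in Z_0\oplus Z_-$, then $v\perp\chi_j$. For every $t$,
$$\alpha/2=\int v\,(\chi_1+t\chi_j)\,d\mu\le\|v\|_p\|\chi_1+t\chi_j\|_q.$$
So we may take $\lambda_-=\Lambda\,m_q(j)$. The case $v=\chi_1$ shows that $\lambda_-\ge1$. Neither constant depends on $J$.

The continuous even function $\psi=|\chi_1|^{q-2}\chi_1$ satisfies
$$P_0\psi=2\|\chi_1\|_q^q\,\chi_1,\qquad\|\psi\|_p=\|\chi_1\|_q^{q-1}.$$
Hence $\|P_0\psi\|_p/\|\psi\|_p=\Lambda$. Let $\psi_J$ be its Fejér mean of degree $J$, and set $k_a(x,y)=(P_a\psi_J)(x-y)$. This is a symmetric kernel in $Z_a\otimes Z_a$. As $J\to\infty$, the gain is
$$\frac{\|P_0\psi_J\|_p}{\|\psi_J\|_p}\cdot\frac{m_p(j)}{\Lambda\,m_q(j)}\longrightarrow\frac{m_p(j)}{m_q(j)}>1.\qquad∎$$

### C.3 Lexicographic powers, and the proof of Theorem 1(b)

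**Lemma C.3.** A $p$-splitting of dimension $d$ and gain $\Gamma$ yields one on $(\Omega^m,\mu^{\otimes m})$ of dimension $d^m$ and gain $\Gamma^m$.

*Proof.* To each word $a\in\{0,+,-\}^m$, attach the space $Z_{a_1}\otimes\cdots\otimes Z_{a_m}$ and the kernel $\prod_ik_{a_i}(x_i,y_i)$. Let $Z_0^{(m)}$ and $k_0^{(m)}$ correspond to the zero word. Let $Z_\pm^{(m)}$ and $k_\pm^{(m)}$ be the sums over all words whose *first nonzero letter* is $\pm$.

The three kernels sum to $k^{\otimes m}$, and $k_0^{(m)}=k_0^{\otimes m}$. Their $L^p$ norms are $\|k\|_p^m$ and $\|k_0\|_p^m$. It remains to show that the constants $\lambda_\pm^m$ are valid.

Let $v\in Z_0^{(m)}\oplus Z_\pm^{(m)}$. No word occurring in $v$ begins with $\mp$. Thus, with the other variables fixed, $v$ lies in $Z_0\oplus Z_\pm$ as a function of $x_1$. By Fubini's theorem, applying $P_0$ in $x_1$ multiplies its norm by at most $\lambda_\pm$. The result lies in
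$$Z_0\otimes\big(Z_0^{(m-1)}\oplus Z_\pm^{(m-1)}\big).$$
Now fix $x_1$ and apply induction to the remaining variables. ∎

Lemmas C.2 and C.3 prove Theorem 1(b), with $d=2J+1$. The squares of the orthonormal real Fourier basis sum to $d$ at every point, so these splittings have $L=N=d^m$.

## D Construction of the Weights

*Proof of Lemma 4.2.* If $G=\{0\}$, take $\rho=1$. Otherwise we may assume $\dim G=d$. Let $\phi=(\phi_1,\dots,\phi_d)$ be a basis. For a positive definite matrix $A$, define
$$\rho_A=\max\{1,(\phi^\top A^{-1}\phi/d)^{p/2}\},\qquad\Psi(A)=\int\phi\phi^\top\rho_A^{-2\theta}\,d\nu\succ0.$$
If $e^{-t}A'\preceq A\preceq e^tA'$, then $e^{-p\theta t}\Psi(A')\preceq\Psi(A)\preceq e^{p\theta t}\Psi(A')$. The least such $t$ defines Thompson's metric on positive definite matrices, which is complete. Since $p\theta\le1/2$, the map $\Psi$ has a fixed point $A$. Put $\rho=\rho_A$.

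On $\{\rho>1\}$ we have $\rho=\rho^{2/p}\rho^{-2\theta}=(\phi^\top A^{-1}\phi/d)\,\rho^{-2\theta}$. Therefore
$$\int\rho\,d\nu\le1+\operatorname{tr}(A^{-1}\Psi(A))/d=2,$$
and $\rho$ is a weight.

For $v=\langle u,\phi\rangle$ we have $|v|_\rho^2=u^\top Au$. Cauchy–Schwarz gives $|v(y)|\le\sqrt d\,\rho(y)^{1/p}|v|_\rho$. We claim that
$$\|v\rho^{-2\theta}\|_q\le d^\theta|v|_\rho.$$
For $p=1$, this is the pointwise bound itself. For $p>1$, apply the pointwise bound to $q-2$ of the $q$ powers of $v$, and use $(q-2)/p-2\theta q=-2\theta$. This gives $\int|v|^q\rho^{-2\theta q}d\nu\le d^{(q-2)/2}|v|_\rho^q$, which is the claim.

For any $w\in L^2(\nu)$ and $v\in G$, it follows that
$$|v|_\rho^2=\int vw\rho^{-2\theta}d\nu+\int v(v-w)\rho^{-2\theta}d\nu\le|v|_\rho\big(d^\theta\|w\|_p+\|w-v\|_2\big).$$
Combine this with $|w|_\rho\le|v|_\rho+\|w-v\|_2$, and minimize over $v$. ∎

*Proof of Lemma 4.3.* We may assume $S>0$. Take a singular value decomposition $\Delta=\sum_is_i\,u_i\otimes v_i$, and define the probability densities
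$$\alpha(x)=S^{-1}\sum_is_iu_i(x)^2,\qquad\alpha'(y)=S^{-1}\sum_is_iv_i(y)^2.$$
By Cauchy–Schwarz, $\Delta^2\le S^2\alpha\alpha'$ almost everywhere. Let $\rho=1+\alpha'$. Since $0\le\theta\le1/2$, on $\{\Delta\ne0\}$ we have
$$\Delta^2\rho^{-2\theta}=|\Delta|^{2-4\theta}(\Delta^2/\rho)^{2\theta}\le4(S^2\alpha)^{2\theta}.$$
Writing $\eta_x=\nu\{y:\Delta(x,y)\ne0\}$, we obtain
$$|\Delta(x,\cdot)|_\rho^p\le4S^{2-p}\alpha(x)^{1-p/2}\eta_x^{p/2}.$$
Hölder's inequality finishes the proof, because $\mathbb E\alpha=1$ and $\mathbb E\eta_x\le\eta$. ∎

## E Proofs of the Rates

### E.1 Proof of Theorem 3

For the lower bounds, Proposition 4.4 shows that $K_p(r)$ is at least the gain of any splitting of dimension at most $r$. A splitting with $\dim Z_0=1$ and $Z_\pm=\{0\}$ gives $K_p(r)\ge1$. Theorem 1 then gives the stated bounds, with $c_p=\log\Gamma_p/\log d$.

For the upper bounds with $p<\infty$, we use Lewis's theorem [Lew78]: every $D$-dimensional subspace of $L^p$ carries a Hilbertian norm with $\|w\|_p\le|w|\le D^\theta\|w\|_p$. Since $\dim\mathcal W\le2r$, Proposition 4.1 gives
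$$K_p(r)\le1+2(2r)^\theta.$$

For $p=\infty$, repeat the proof of Proposition 4.1 with $|\cdot|=\|\cdot\|_{L^\infty(\nu)}$. Inequality (4.1) is unchanged. Inequality (4.2) holds because every seminorm on $\mathbb R^r$ is a supremum of countably many functions $|\langle\cdot,v\rangle|$. Hence $K_\infty(r)\le3$. ∎

### E.2 Proof of Theorem 4

Let $p\le2$. Put $r_\epsilon=\epsilon^{-1/(\gamma+1/p)}$ under polynomial decay and $r_\epsilon=\gamma^{-1}\log(1/\epsilon)$ under exponential decay. The claimed rate has order $r_\epsilon^\theta\epsilon$. The upper bound is (3.1) with $r=\lceil r_\epsilon\rceil$.

For the lower bound, use Appendix C.1 with $\beta=1/N$ and $t=\epsilon N^{1/p}$. By (C.2),
$$\|k\|_p=\epsilon,\qquad\sigma=\epsilon N^{1/p-1},\qquad L=N.$$
Let $N$ be the largest multiple of $3$ for which $\sigma\le\bar\sigma_N$. Then $N\asymp_\star r_\epsilon$, and $\sigma L\le N\bar\sigma_N\le1$ for small $\epsilon$. Proposition 4.4 gives $\omega_p(\epsilon)\gtrsim N^\theta\epsilon$.

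For $p>2$, rescale the kernels of Theorem 1(b) so that $\|k\|_p=\epsilon$. Then $\sigma\le\|k\|_2\le\epsilon$ and $L=N$. Choose the largest $N=d^m$ with $\epsilon\le\bar\sigma_N$, so that $N\asymp_\star\epsilon^{-1/(1+\gamma)}$. The pair is again admissible for small $\epsilon$, and $\omega_p(\epsilon)\ge N^{c_p}\epsilon$. ∎

### E.3 Proof of Theorem 5

Put $r_n=n^{1/(1+2\gamma)}$ under polynomial decay and $r_n=\gamma^{-1}\log n$ under exponential decay. The claimed rate has order $r_n^{1-p/2}/n$.

**Upper bound.** An empirical risk minimizer $\hat h\in\mathcal C$ agrees with $h^\star$ on the sample. Let $\eta=\mathcal D_{\rm train}(\hat h\ne h^\star)$. A union bound gives $\mathbb P(\eta>u)\le e^{\mathcal M-nu}$, so $\mathbb E\eta\le(\mathcal M+1)/n$. Since $|\hat h-h^\star|\le2$, this proves the claim about training risk.

Apply (3.2) with $r=\lceil r_n\rceil$, for which $\mathsf{tail}_1(r)\lesssim_\star\sqrt{r/n}$. Taking expectations and using $\mathbb E\eta^{p/2}\le(\mathbb E\eta)^{p/2}$ gives the upper bound.

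**Lower bound.** Use Appendix C.1 with $t=1$ and $\beta=(Nn)^{-1/2}$. Let $N$ be the largest multiple of $3$ with $\beta\le\bar\sigma_N$. Then $N\asymp_\star r_n$. For large $n$ we have $N\le n$, so $\beta\le1/N$. By (C.2), $\sigma=\beta$ and $\sigma L=1$. Thus $\mathcal C=\{h^+,h^-\}$ consists of admissible predictors, and
$$\|h^+-h^-\|_{2\otimes2}^p=\Gamma^pN\beta^2\gtrsim\frac{N^{1-p/2}}n.$$

On the training blocks, $h^+$ and $h^-$ differ only on the $N$ diagonal entries of block $(1,1)$. These have probability $1/(3n)$ under $\mathcal D_{\rm train}$. Couple the two experiments by using the same covariates and the same internal randomness. With probability at least $2/3$ the labeled samples coincide, and the learner returns the same $\hat h$. On this event,
$$\|\hat h-h^+\|_{2\otimes2}^p+\|\hat h-h^-\|_{2\otimes2}^p\ge2^{1-p}\|h^+-h^-\|_{2\otimes2}^p.$$
Taking expectations, one of the two risks is at least a constant multiple of $N^{1-p/2}/n$. ∎
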